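\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nash}{\mathrm{Nash}}
\newcommand{\gls}{\mathcal{G}_{LS}}
\newcommand{\glo}{\mathcal{G}_{LO}}
\newcommand{\vs}{\bm{\sigma}}
\newcommand{\vt}{\bm{\tau}}
\newcommand{\va}{\bm{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\ok}{\mathsf{ok}}

\begin{document}
\title{Locally Suboptimal Behavior in $n$-Player Finitely Repeated Games: Characterization and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Suboptimality in $n$-Player Finitely Repeated Games}
\institute{}
\maketitle

\begin{abstract}
A subgame-perfect equilibrium of a finitely repeated game is locally suboptimal if, after some history, it prescribes a profile that is not a Nash equilibrium of the stage game. Yang and Rinard characterized the 2-player stage games for which this can happen. They left open both the characterization and its decidability for $n$ players. We answer both questions in their model, which has mixed strategies, observed actions and no public randomization. We prove a necessary and sufficient condition for every finite $n$-player stage game with real payoffs. Outside an explicit class of rigid games, the known necessary condition is sufficient. In a rigid game, a system of indifference equations must in addition be solvable in a countable group, which we determine. We then prove that the problem is undecidable for every $n\geq3$, for payoffs in $\Z[\sqrt[3]{2}]$. For integer payoffs it is at least as hard as Hilbert's tenth problem over $\Q$, which is undecidable according to recent preprints.
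\end{abstract}

\section{Introduction}

A rational player in a finitely repeated game may give up payoff in one round because the later rounds make up for it. Yang and Rinard~\cite{YR} call this \emph{local suboptimality}. Backward induction rules it out when each player gets the same payoff in all Nash equilibria (NE) of the stage game $G$. When a player has several NE payoffs, the choice among future equilibria can serve as a threat~\cite{BK}.

Following~\cite{YR}, let $\gls$ be the set of stage games $G$ for which local suboptimality occurs in a subgame-perfect equilibrium (SPE) of some finite repetition $G(T)$, and let $\glo$ be its complement. Their main theorem describes $\gls$ for two players. The first problem they leave open is the following.

\begin{question}\label{q:cond}
Which $n$-player stage games belong to $\gls$ when mixed strategies are allowed?
\end{question}

Call a player \emph{immune} if all stage-game NEs give that player the same payoff, and \emph{vulnerable} otherwise. Call a mixed profile a \emph{candidate} if it is not an NE but every immune player plays a best response in it. Every game in $\gls$ has a candidate~\cite[Theorem~13]{YR}, and for two players the converse holds~\cite[Theorem~2]{YR}. For $n$ players the converse was known only under further hypotheses~\cite[Theorem~12]{YR}. The difficulty is that a vulnerable player who mixes must be \emph{exactly} indifferent, and the future may not offer rewards of the right size.

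The second problem left open in~\cite{YR} is computational.

\begin{question}\label{q:comp}
Can an algorithm decide whether a given $n$-player stage game belongs to $\gls$?
\end{question}

\subsection{Summary of Results}

\subsubsection{A Necessary and Sufficient Condition for $n$-Player Games.}
Theorem~\ref{thm:main} answers Question~\ref{q:cond} for all finite stage games with real payoffs. We single out a class of \emph{rigid} games by conditions on their stage-game NEs. A game that is not rigid lies in $\gls$ exactly when it has a candidate. A rigid game lies in $\gls$ exactly when, at some candidate, the vulnerable players can be made indifferent by transfers from a certain countable group $L(G)$. The form of this group depends on whether there are one, two, or at least three vulnerable players. The condition refers only to the stage game.

\subsubsection{Effect of the Numbers of Immune and Vulnerable Players.}
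A candidate suffices whenever at most one player is immune, whatever the total number of players (Corollary~\ref{cor:simple}). This implies the 2-player theorem of~\cite{YR}. It is sharp: for any numbers of at least two immune players and at least one vulnerable player, some game in $\glo$ has a candidate. In one family of games with a parameter $\gamma\neq0$, local suboptimality occurs exactly when $\gamma$ is an integer, a rational number, or a constructible number, according as one, two, or three players are vulnerable (Corollary~\ref{cor:gamma}).

\subsubsection{Computational Aspects.}
Theorem~\ref{thm:undec} answers Question~\ref{q:comp} negatively for every $n\geq 3$, with payoffs in $\Z[\sqrt[3]{2}]$. So the arithmetic part of our condition cannot be replaced by a decidable one. For integer payoffs we give a reduction from Hilbert's tenth problem over $\Q$. Undecidability in that case rests on the preprints~\cite{BB,OAI}, which we use nowhere else. For non-rigid games with real algebraic payoffs the problem is decidable.

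\section{The Model}

We use the model of~\cite{YR}. A stage game $G$ has players $1,\dots,n$, finite action sets $A_i$, and payoffs $u_i:A\to\R$, where $A=\prod_iA_i$. We assume $|A_i|\geq2$, since players with one action can be deleted. A mixed strategy $\sigma_i\in\Delta A_i$ has support $S_{\sigma_i}$. Functions on $A$ are extended to mixed profiles $\vs$ by taking expectations. We write $\Nash(G)$ for the set of mixed NEs and put $V_i=u_i(\Nash(G))$.

In $G(T)$ the game is played $T$ times and payoffs are added. Realized actions are observed, and there is no other signal. A strategy assigns a mixed action to each history. We use the one-shot deviation principle in the following form. A profile is an SPE of $G(T+1)$ if and only if it continues with an SPE of $G(T)$ after each outcome $\va\in A$, and its first round is an NE of the game obtained by adding the continuation payoffs to $u$.

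\begin{definition}[\cite{YR}]
Local suboptimality occurs in an SPE if the mixed profile prescribed after some history is not in $\Nash(G)$.
\end{definition}

An SPE in which this does not happen will be called \emph{plain}. Let $I=\{i:|V_i|=1\}$ be the set of immune players, and number the vulnerable players as $J=\{1,\dots,m\}$. Subscripts $I$ and $J$ denote restriction to these sets. We write $\Sigma_I=\prod_{i\in I}\Delta A_i$, and similarly $\Sigma_J$; an empty product is a single point. Put
\begin{gather*}
V=u_J(\Nash(G))\subseteq\R^m,\qquad D=V-V=\{v-v':v,v'\in V\},\\
P=\{\sigma_i(a_i):\vs\in\Nash(G),\ i\in I,\ a_i\in A_i\}.
\end{gather*}
Thus $P$ consists of the probabilities that immune players use in equilibrium. We write $\pi_j$ for the $j$-th coordinate map of $\R^m$, $\one$ for the all-ones vector, and $[\,\cdot\,]$ for the indicator of a condition.

We need the following standard facts~\cite{BPR}. Polynomial images of semialgebraic sets are semialgebraic; in particular $V$, $V_i$ and $P$ are. An infinite semialgebraic set contains a nonconstant continuous path, so an infinite semialgebraic subset of $\R$ contains an interval. A real polynomial has finitely many critical values. The first-order theory of the reals has effective quantifier elimination.

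\section{Motivating Examples}

\subsection{Games with an Inspector}

Our examples and reductions share one construction. Start with $m\geq1$ players with action sets $A_1,\dots,A_m$, and write $A_J$ for their product. Fix a nonempty finite set $Y$, functions $g_1,\dots,g_m:A_J\times Y\to\R$, and a finite set $\mathcal F$ of \emph{tests} $f:A_J\times Y\to\R$. Add a \emph{proposer} with actions $\{\lo,\hi\}\cup Y$ and an \emph{inspector} with actions $\{\lo,\hi,\ok\}\cup\mathcal F$. Table~\ref{tab} gives the payoffs.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|c|c|c|c||c}
 & $\lo$ & $\hi$ & $\ok$ & $f\in\mathcal F$ & player $j\leq m$\\
\midrule
$\lo$ & $(0,0)$ & $(0,-1)$ & $(0,-1)$ & $(0,-1)$ & $0$\\
$\hi$ & $(-1,0)$ & $(0,0)$ & $(-1,-1)$ & $(-1,-1)$ & $1$\\
$b\in Y$ & $(-1,0)$ & $(-1,-1)$ & $(0,0)$ & $(-1,f(\va_J,b))$ & $g_j(\va_J,b)$\\
\bottomrule
\end{tabular}
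\medskip
\caption{Payoffs of the proposer (rows) and the inspector (columns). The last column gives the payoffs of the other players, which do not depend on the inspector.}
\label{tab}
\end{table}

A profile $(\vs_J,y,\ok)$ with $y\in\Delta Y$ is \emph{accepted} if $f(\vs_J,y)\leq0$ for all $f\in\mathcal F$.

\begin{lemma}\label{lem:insp}
Suppose that no accepted profile is an NE. Then the NEs are the profiles $(\vs_J,\lo,\lo)$ and $(\vs_J,\hi,\hi)$ with $\vs_J$ arbitrary. The vulnerable players are $1,\dots,m$, we have $V=\{0,\one\}$ and $P=\{0,1\}$, and the candidates are exactly the accepted profiles.
\end{lemma}

\begin{proof}
Suppose that the proposer and the inspector both play best responses. Since $\lo$ guarantees $0$, every action they use pays at least $0$. If one of them uses $\hi$, the other must play $\hi$ with probability one, and then so must the first. In the same way, if the proposer uses an action in $Y$ or the inspector uses $\ok$, they play $(y,\ok)$ with $y\in\Delta Y$. No test is profitable, so this profile is accepted. In the remaining case the proposer plays $\lo$, and hence so does the inspector.

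Conversely, at profiles of these three types both players play best responses and receive $0$. At the first two types all other players are indifferent among their actions. The claims follow. \qed
\end{proof}

For $\gamma\neq0$, let $\Gamma_m(\gamma)$ be the game in which $A_j=\{0,1\}$ for $j\leq m$, the set $Y$ has one element, $g_1=\gamma a_1$, and $g_j=0$ for $j\geq2$. The tests are $\pm(2a_1-1)$ and $a_2,\dots,a_m$. There is one accepted profile: player~1 mixes uniformly and players $2,\dots,m$ play $0$. It is not an NE, so it is the only candidate.

\subsection{Example Game where a Candidate Is Not Enough}

\begin{example}
Consider the 3-player game $\Gamma_1(1/2)$. In a plain SPE the two immune players never mix, and player~1's total payoff equals the total from any first action that player~1 uses. By induction on the horizon, this payoff is an integer.

Now suppose that an SPE is not plain, and take a longest history after which play is not an NE. The immune players' continuation payoffs are constant, so the candidate is played there. Player~1 is then indifferent between the two actions, so two integers differ by $1/2$. This is impossible. Hence $\Gamma_1(1/2)\in\glo$, and the necessary condition of~\cite{YR} is not sufficient.
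\end{example}

\subsection{Example Game where a Second Vulnerable Player Helps}

\begin{example}
In $\Gamma_2(1/2)$, play the candidate in round~1. If player~1 chose $1$, play $(0,0,\lo,\lo)$ in rounds 2 and~3. Otherwise, in round~2 players 1 and 2 mix uniformly while the others play $(\lo,\lo)$. Round~3 is then $(0,0,\hi,\hi)$ if the actions of players 1 and 2 matched in round~2, and $(0,0,\lo,\lo)$ if not. This is a jointly controlled lottery~\cite{AM}: neither player can change its odds alone.

Both first-round actions give player~1 a total of $1/2$, and the profile is an SPE. So $\Gamma_2(1/2)\in\gls$. The sufficient condition of~\cite[Theorem~12]{YR} fails here. Indeed, $P$ and $V_1$ are finite, player~1 mixes at the only candidate, and the remaining alternative of that theorem would require $\gamma\in\Z$.
\end{example}

\section{The General Case}\label{sec:general}

A function $w:A\to\R^m$ is \emph{level at} $\vs$ if, for each $j\in J$, the number $w_j(a_j,\vs_{-j})$ is the same for all $a_j\in S_{\sigma_j}$. For an additive subgroup $L\subseteq\R^m$, a profile $\vs$ is \emph{$L$-enforceable} if $u_J+w$ is level at $\vs$ for some $w:A\to L$. For a given $\vs$, this is a finite system of linear equations in the values of $w$.

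Suppose $m\geq1$. Choose $d\in D$ with $d_1\neq0$, and let
\[
K=\Q\bigl(P\cup\{e_1/d_1:e\in D\}\bigr)\subseteq\R .
\]
A polynomial in blocks of variables $x^j\in\R^{|A_j|-1}$, $j\in J$, is \emph{multi-affine} if it has degree at most one in each block. Let $\widehat K$ be the smallest subfield of $\R$ that contains $K$ and has the following property: if $f$ is multi-affine with coefficients in $\widehat K$ and $\nabla f(\xi)=0$ at a real point $\xi$, then $f(\xi)\in\widehat K$. This field depends only on $K$ and the numbers $|A_j|$. It is countable when $K$ is, since each $f$ has finitely many critical values.

\begin{definition}[Rigid game]\label{def:rigid}
A stage game $G$ with $m\geq1$ is \emph{rigid} if the following three conditions hold.
\begin{description}
\item[(R1)] The sets $P$ and $V$ are finite.
\item[(R2)] Some $\vt\in\Sigma_I$ is \emph{neutral}, meaning that $(\vs_J,\vt)\in\Nash(G)$ for all $\vs_J\in\Sigma_J$.
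\item[(R3)] One of the following holds:
\begin{itemize}
\item $m=1$;
\item $m=2$, and there is a field embedding $\phi:K\to\R$ that fixes each element of $P$ and satisfies $e_2=d_2\,\phi(e_1/d_1)$ for all $e\in D$;
\item $m\geq3$, and $D\subseteq\R d$, that is, the NE payoff vectors are collinear.
\end{itemize}
\end{description}
For a rigid game, define the countable group
\[
L(G)=\begin{cases}
\text{the $\Z[P]$-module generated by $D$}, & m=1,\\
\{(d_1x,\ d_2\phi(x)):x\in K\}, & m=2,\\
\widehat K\,d, & m\geq3.
\end{cases}
\]
\end{definition}

When $m=2$, (R3) forces $d_2\neq0$ because player~2 is vulnerable, so $\phi$ is unique. Changing $d$ multiplies all the ratios $e_1/d_1$ by a nonzero element of $K$. It changes neither $K$, nor (R3), nor $L(G)$.

\begin{theorem}[$n$-player, general case]\label{thm:main}
Let $G$ be a finite $n$-player stage game with real payoffs, with mixed strategies allowed. Then $G\in\gls$ if and only if
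\begin{enumerate}
\item $G$ is not rigid and has a candidate, or
\item $G$ is rigid and has an $L(G)$-enforceable candidate.
\end{enumerate}
\end{theorem}

The proof takes six lemmas. The first two introduce the group $M$ of rewards that plain SPEs can supply. The next three show that, in a game with a candidate, local suboptimality can be absent only if the game is rigid. The last identifies $M$ for rigid games.

Let $W_T\subseteq\R^m$ be the set of payoff vectors of the vulnerable players in plain SPEs of $G(T)$, with $W_0=\{0\}$ and $W_1=V$. Playing one plain SPE after another shows that $W_S+W_T\subseteq W_{S+T}$. Hence
\[
M=\bigcup_{T\geq0}(W_T-W_T)
\]
is a group containing $D$. Call a subgroup $L\subseteq\R^m$ \emph{stable} if $D\subseteq L$, and $w(\vs)\in L$ whenever $\vs\in\Nash(G)$ and $w:A\to L$ is level at $\vs$.

\begin{lemma}\label{lem:M}
\begin{enumerate}
\item[(a)] $G\in\gls$ if and only if $G$ has an $M$-enforceable candidate.
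\item[(b)] $M$ is the smallest stable subgroup of $\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a construction. Let $\vs$ be a profile at which the immune players play best responses, and let $w:A\to M$ make $u_J+w$ level at $\vs$. For each $j\in J$ choose $e^j\in D$ with $e^j_j>0$. For a positive integer $k$, put
\[
w'(\va)=w(\va)-k\sum_{j\in J}[a_j\notin S_{\sigma_j}]\,e^j\in M .
\]
Then $w'(\vs)=w(\vs)$. Against $\vs_{-j}$, the change lowers player $j$'s payoff from each action outside $S_{\sigma_j}$ by $ke^j_j$ and leaves the other payoffs of $j$ unchanged. So for large $k$, each $\sigma_j$ with $j\in J$ is a best response for the payoff $u_j+w'_j$.

Write $w'(\va)=x_{\va}-y_{\va}$ with $x_{\va},y_{\va}\in W_{T_{\va}}$. Put $T=\sum_{\va}T_{\va}$ and $c=\sum_{\va}y_{\va}$. Then $c\in W_T$, and $c+w'(\va)\in W_T$ for every $\va$. Play $\vs$ in the first round, and after $\va$ continue with a plain SPE that yields $c+w'(\va)$. An immune player gets the same payoff in all plain SPEs of $G(T)$. We have therefore built an SPE of $G(T+1)$, and its payoff vector is $u_J(\vs)+c+w(\vs)$.

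(a) Applying the construction to an $M$-enforceable candidate gives $G\in\gls$. Conversely, take an SPE that is not plain, and a longest history at which the prescribed profile $\vs$ is not an NE. All continuations after that round are plain. Let $x(\va)\in W_T$ be their payoff vectors. The immune players' continuation payoffs are constant, so $\vs$ is a candidate. Moreover $u_J+x$ is level at $\vs$. Subtracting a fixed element of $W_T$ from $x$ gives the required $w:A\to M$.

(b) If $\vs\in\Nash(G)$, then $u_J$ is level at $\vs$, so $w$ is level there exactly when $u_J+w$ is. For such a $w:A\to M$ the construction yields a plain SPE. Both $u_J(\vs)+c+w(\vs)$ and $u_J(\vs)+c$ then lie in $W_{T+1}$, so $w(\vs)\in M$. Thus $M$ is stable.

Let $L$ be stable and fix $v\in V$. We show by induction that $W_T\subseteq Tv+L$, which gives $M\subseteq L$. The case $T=0$ is clear. A plain SPE of $G(T+1)$ starts with some $\vs\in\Nash(G)$ and has continuation vectors $Tv+w(\va)$, where $w:A\to L$ is level at $\vs$. Its payoff vector is $(T+1)v+(u_J(\vs)-v)+w(\vs)$, which lies in $(T+1)v+L$. \qed
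\end{proof}

Call $M$ \emph{full} if $\pi_j(M)=\R$ for all $j\in J$. Since each $\pi_j(M)$ is nonzero, $M$ is full whenever it is a real vector space. The next lemma recasts two devices of~\cite{YR}: using an immune player's action as a coin, and rewarding each player separately.

\begin{lemma}\label{lem:full}
\begin{enumerate}
\item[(a)] $pM\subseteq M$ for all $p\in P$. If $P$ is infinite, then $M$ is full.
\item[(b)] If $M$ is full, every profile is $M$-enforceable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $p=\sigma_i(b)$ with $\vs\in\Nash(G)$ and $i\in I$, and let $x\in M$. The function $w(\va)=[a_i=b]\,x$ is level at $\vs$, so $px=w(\vs)\in M$. If $P$ is infinite, the ring $\{t\in\R:tM\subseteq M\}$ contains an interval. It therefore equals $\R$, and $M$ is a real vector space.

(b) Given $\vs$, choose for each $j\in J$ and $b\in A_j$ a vector $x^{j,b}\in M$ whose $j$-th coordinate is $-u_j(b,\vs_{-j})$. Put $w(\va)=\sum_{j\in J}x^{j,a_j}$. In $(u_j+w_j)(b,\vs_{-j})$ the $j$-th summand cancels the stage payoff, and the other summands do not depend on $b$. \qed
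\end{proof}

For the next step we use Browder's theorem~\cite{Browder}; see also~\cite{SS}. It says that if $X\subseteq\R^k$ is nonempty, compact and convex, and $F:[0,1]\times X\to X$ is continuous, then $\{(t,x):F(t,x)=x\}$ has a connected subset that projects onto $[0,1]$.

\begin{lemma}\label{lem:neutral}
If $m\geq1$, $P$ is finite and $G\in\glo$, then $G$ has a neutral profile.
\end{lemma}

\begin{proof}
Let $E(\vs_J)\subseteq\Sigma_I$ be the set of NEs of the game among the immune players when the others are held at $\vs_J$. A profile at which no vulnerable player mixes is $M$-enforceable with $w=0$. By Lemma~\ref{lem:M}(a) it is not a candidate. Hence
\begin{equation}\label{eq:pure}
\va_J\in A_J,\ \vt\in E(\va_J)\quad\Longrightarrow\quad(\va_J,\vt)\in\Nash(G).
\end{equation}

An \emph{edge} of $\Sigma_J$ is a segment on which one player $j$ mixes between two actions $b,b'$ while the other vulnerable players use fixed actions $\va_{J\setminus j}$. We claim that the union $Z$ of the sets $E(\vs_J)$ over an edge is finite.

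Suppose not. The set $Z$ is semialgebraic. Since $P$ is finite, only finitely many of its points are the $I$-part of an NE of $G$. So $Z$ contains a nonconstant continuous path $\vt(s)$, $s\in[0,1]$, that avoids those points. Choose $i\in I$ and $c\in A_i$ such that the probability $p(s)$ of $c$ under $\vt(s)$ is nonconstant. Choose $e\in D$ with $e_j\neq0$, and put
\[
g(s)=u_j(b,\va_{J\setminus j},\vt(s))-u_j(b',\va_{J\setminus j},\vt(s)).
\]
For a large integer $k$, the range of the continuous function $g/e_j+kp$ has length at least one. So it takes an integer value $l$ at some $s$. Take $\vs_J$ on the edge with $\vt(s)\in E(\vs_J)$. By the choice of the path, $(\vs_J,\vt(s))$ is a candidate. Define $w:A\to M$ by
\[
w(\va')=[a'_j=b]\,\bigl(k[a'_i=c]-l\bigr)\,e .
\]
Under $u_j+w_j$, the payoffs of $b$ and $b'$ differ by $g(s)+(kp(s)-l)e_j=0$. No other vulnerable player mixes. The candidate is thus $M$-enforceable, which contradicts $G\in\glo$ and proves the claim.

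Let $\beta:[0,1]\to\Sigma_J$ be a continuous path that runs along edges and visits every pure profile. The map in Nash's existence proof~\cite{Nash} depends continuously on the payoffs. It gives a continuous $F:[0,1]\times\Sigma_I\to\Sigma_I$ such that $F(t,\cdot)$ has fixed-point set $E(\beta(t))$. Take the connected set provided by Browder's theorem. Its projection to $\Sigma_I$ is connected, and it is finite by the claim. So it is a single point $\vt$.

It follows that $\vt\in E(\va_J)$ for all $\va_J\in A_J$. By~\eqref{eq:pure}, every $(\va_J,\vt)$ is an NE. Averaging the NE inequalities over $\va_J$ with respect to any $\vs_J$ shows that $(\vs_J,\vt)$ is an NE. \qed
\end{proof}

At a neutral profile the vulnerable players may mix as they please. Stability of $M$ then gives, for every $\vs_J\in\Sigma_J$,
\begin{equation}\label{eq:free}
w:A_J\to M\text{ is level at }\vs_J\quad\Longrightarrow\quad w(\vs_J)\in M.
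\end{equation}
This forces a multiplicative structure on $M$. Below, products and quotients of vectors are taken coordinatewise, and a vector is \emph{positive} if all its coordinates are.

\begin{lemma}\label{lem:field}
Suppose that $m\geq2$, $G$ has a neutral profile, and $M$ is not full. Then:
\begin{enumerate}
\item[(a)] no nonzero element of $M$ has a zero coordinate;
\item[(b)] $N=\{x/d:x\in M\}$ is a field with unit $\one$;
\item[(c)] if $m\geq3$, then $N\subseteq\R\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $x\in M$ and $x_j=0$. For $b\in A_j$, the function $[a_j=b]\,x$ is level at every $\vs_J$. By~\eqref{eq:free}, $tx\in M$ for all $t\in[0,1]$, and hence $\R x\subseteq M$.

Suppose also that $x_k\neq0$ for some $k$. Any $y\in M$ can be written as $tx+y'$ with $t\in\R$, $y'\in M$ and $y'_k=0$. The preceding argument gives $\R y'\subseteq M$, so $\R y\subseteq M$. Thus $M$ is a real vector space, and so is full. This is a contradiction.

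By (a), $N$ is well defined. It is a group containing $\one$. Rescaling coordinates preserves levelness, so~\eqref{eq:free} holds with $N$ in place of $M$.

Let $x\in N$ be positive and put $z=(\one+x)^{-1}$. Take distinct $j,k\in J$, and give each of them a first and a second action. Let $w$ equal $x$ if both play their first action, $\one$ if both play their second, and $0$ otherwise. Let $j$ play the two actions with probabilities $z_k,1-z_k$, let $k$ play them with probabilities $z_j,1-z_j$, and let the other vulnerable players play purely. Since $z_jx_j=1-z_j$ and $z_kx_k=1-z_k$, the function $w$ is level. Its expectation $h^{jk}$ therefore lies in $N$. For every $l\in J$,
\begin{equation}\label{eq:h}
h^{jk}_l=z_jz_kx_l+(1-z_j)(1-z_k)=1-z_l+\frac{(z_l-z_j)(z_l-z_k)}{z_l}.
\end{equation}

(c) For distinct $j,k,l$, the vectors $h^{jk}$ and $h^{jl}$ agree in coordinate $j$. By (a) they are equal. Comparing coordinate $l$ gives $(z_l-z_j)(z_l-z_k)=0$. So among any three coordinates of $z$, each equals one of the other two. Hence all coordinates of $z$ are equal, and the same holds for $x$. Every element of $N$ becomes positive after adding an integer multiple of $\one$, so $N\subseteq\R\one$.

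(b) The last term of~\eqref{eq:h} vanishes for all $l$: trivially if $m=2$, and by (c) if $m\geq3$. Thus $(\one+x)^{-1}=\one-h^{jk}\in N$ for every positive $x\in N$. Given a positive $y\in N$, choose an integer $q$ with $qy-\one$ positive. Then $y^{-1}=q\,(qy)^{-1}\in N$.

So $N$ is closed under inversion of positive elements. For positive $x,y\in N$ we have
\begin{gather*}
y^2=\bigl(y^{-1}-(y+\one)^{-1}\bigr)^{-1}-y,\\
2xy=(x+y)^2-x^2-y^2,\qquad xy=\bigl(2\,(2xy)^{-1}\bigr)^{-1},
\end{gather*}
where the first equation is a case of Hua's identity~\cite{Hua}. Only positive vectors are inverted, so $xy\in N$. Every element of $N$ is a difference of positive elements of $N$, so $N$ is a ring. Finally, if $y\in N$ is nonzero, then $y^2$ is positive by (a), and $y^{-1}=y\,(y^2)^{-1}\in N$. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $m\geq1$, $G$ has a neutral profile, and $M$ is not full. Then $G$ is rigid and $L(G)\subseteq M$.
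\end{lemma}

\begin{proof}
By Lemma~\ref{lem:full}(a), $P$ is finite and $M$ is a $\Z[P]$-module. If $m=1$, then $V$ is finite, since otherwise $M$ would contain an interval and equal $\R$. Both claims follow in this case.

Let $m\geq2$. By Lemma~\ref{lem:field}, each $\pi_j$ embeds the field $N$ in $\R$. Put $F=\pi_1(N)$ and $\phi_j=\pi_j\circ(\pi_1|_N)^{-1}:F\to\R$. Then
\[
M=\bigl\{(d_1\phi_1(x),\dots,d_m\phi_m(x)):x\in F\bigr\}.
\]
The field $N$ contains $e/d$ for $e\in D$ and $p\one$ for $p\in P$. Hence $K\subseteq F$, each $\phi_j$ fixes $P$ pointwise, and $e_j=d_j\phi_j(e_1/d_1)$ for $e\in D$.

Suppose that $V$ is infinite. Since $\pi_1$ is injective on $M$, it is injective on $V$. So $V_1$ is infinite and contains an interval, which gives $F=\R$. A field embedding of $\R$ in itself preserves squares and hence order, so it is the identity. Then $M=\R d$ is full, a contradiction. Thus (R1) holds.

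If $m=2$, then (R3) holds with $\phi=\phi_2|_K$, and $L(G)\subseteq M$.

If $m\geq3$, then $M=Fd$ by Lemma~\ref{lem:field}(c), which gives (R3). It remains to show $\widehat K\subseteq F$. Let $f$ be multi-affine over $F$, with a real critical point $\xi$. Identify $\Delta A_j$ with a simplex in $\R^{|A_j|-1}$ by omitting one probability. Choose a rational vector $r$ such that $\vs_J=\xi-r$ lies in the interior of $\Sigma_J$. The polynomial $f(\cdot+r)$ is multi-affine over $F$. On $\Sigma_J$ it is therefore the expectation of the function $\omega:A_J\to F$ given by its values at the vertices. Its gradient vanishes at $\vs_J$, so $\omega d$ is level there. By~\eqref{eq:free}, $f(\xi)=\omega(\vs_J)\in F$. Hence $\widehat K\subseteq F$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
If $G$ is rigid, then $M=L(G)$.
\end{lemma}

\begin{proof}
It suffices to show that $L=L(G)$ is stable. Indeed, $M\subseteq L$ then follows from Lemma~\ref{lem:M}(b). So $M$ is countable and not full, and Lemma~\ref{lem:lower} gives $L\subseteq M$.

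By its definition, $L$ contains $D$ and is closed under multiplication by $P$. Let $\vs\in\Nash(G)$, and let $w:A\to L$ be level at $\vs$. Then $\bar w(\va_J)=w(\va_J,\vs_I)$ takes values in $L$ and is level at $\vs_J$. We must show that $\bar w(\vs_J)\in L$. We restrict $\bar w$ to the supports of the $\sigma_j$.

\smallskip\noindent\textbf{Case $m=1$.} Here $\bar w(\sigma_1)=\bar w(a_1)\in L$ for any $a_1\in S_{\sigma_1}$.

\smallskip\noindent\textbf{Case $m=2$.} Write $\bar w=(d_1C,d_2\phi(C))$, where $C$ is an $S_{\sigma_1}\times S_{\sigma_2}$ matrix over $K$. Levelness says that
\[
C\sigma_2=c_1\one,\qquad \sigma_1^{\top}\phi(C)=c_2\one^{\top}
\]
for some reals $c_1,c_2$, and then $\bar w(\vs_J)=(d_1c_1,d_2c_2)$. A linear system over a subfield of $\R$ that has a real solution has a solution in that subfield. So there are $y,c$ over $K$ with $Cy=c\one$ and $\one^\top y=1$. Solving the second system over $\phi(K)$ and applying $\phi^{-1}$, we also get $x,c'$ over $K$ with $x^{\top}C=c'\one^{\top}$ and $x^\top\one=1$. Now
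\[
c_1=x^{\top}C\sigma_2=c'=x^{\top}Cy=c,\qquad
c_2=\sigma_1^{\top}\phi(C)\phi(y)=\phi(c).
\]
Thus $\bar w(\vs_J)=(d_1c,d_2\phi(c))\in L$.

\smallskip\noindent\textbf{Case $m\geq3$.} Write $\bar w=\omega d$, where $\omega$ takes values in $\widehat K$. Every $d_j$ is nonzero, since $D\subseteq\R d$ and $j$ is vulnerable. Omit one probability from each support. The expectation of $\omega$ becomes a multi-affine polynomial over $\widehat K$, which may involve only some of the variables in each block. Levelness says that its gradient vanishes at $\vs_J$. Hence $\omega(\vs_J)\in\widehat K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $G$ is rigid, the statement follows from Lemmas~\ref{lem:M}(a) and~\ref{lem:upper}. If $G$ has no candidate, then $G\in\glo$ by Lemma~\ref{lem:M}(a).

It remains to show that a game $G\in\glo$ with a candidate is rigid. The existence of a candidate implies $m\geq1$. By Lemmas~\ref{lem:M}(a) and~\ref{lem:full}(b), $M$ is not full, so $P$ is finite by Lemma~\ref{lem:full}(a). Lemma~\ref{lem:neutral} provides a neutral profile, and Lemma~\ref{lem:lower} shows that $G$ is rigid. \qed
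\end{proof}

\section{Effect of the Numbers of Immune and Vulnerable Players}

We first list cases in which the arithmetic clause can be dropped.

\begin{corollary}\label{cor:simple}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] at most one player is immune;
\item[(b)] $\Nash(G)$ is finite;
\item[(c)] some $V_i$ is infinite;
\item[(d)] at least three players are vulnerable, and the NE payoff vectors are not collinear.
\end{enumerate}
Then $G\in\gls$ if and only if $G$ has a candidate.
\end{corollary}

\begin{proof}
Conditions (b), (c) and (d) exclude rigidity through (R2), (R1) and (R3), respectively. For (a), we need only treat a rigid game with a candidate $\vs$. Let $\vt$ be neutral. If $I$ were empty, every profile would be an NE. So $I=\{i\}$; write $V_i=\{v\}$.

For every $\va_J$ we have $\max_{b}u_i(\va_J,b)=u_i(\va_J,\vt)=v$. Since $u_i(\vs)\geq u_i(\vs_J,\vt)=v$, every outcome $\va$ that has positive probability under $\vs$ satisfies $u_i(\va)=v$. Player $i$ thus plays a best response at each such $\va$. If all these outcomes were NEs, averaging would show that $\vs$ is an NE. So one of them is a pure candidate, and it is enforceable with $w=0$. \qed
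\end{proof}

In a 2-player game, either (a) holds, or both players are immune and there is no candidate. So Corollary~\ref{cor:simple} recovers~\cite[Theorem~2]{YR}. For three players, Theorem~\ref{thm:main} takes the following form.

\begin{corollary}
Let $n=3$. Suppose that only player~1 is vulnerable, $P$ is finite, and a neutral profile exists. Then $G$ is rigid, and $G\in\gls$ if and only if some candidate $\vs$ satisfies
\[
u_1(a,\vs_{-1})-u_1(a',\vs_{-1})\in\sum_{a_2,a_3}\sigma_2(a_2)\sigma_3(a_3)\,L(G)
\quad\text{for all }a,a'\in S_{\sigma_1}.
\]
Every other 3-player game lies in $\gls$ if and only if it has a candidate.
\end{corollary}

\begin{proof}
In the first case $V$ is finite, because player~1's payoff at an NE is determined by $\vs_{-1}$. So $G$ is rigid, and the displayed condition is $L(G)$-enforceability. Every other 3-player game is not rigid or has at most one immune player. \qed
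\end{proof}

The next result shows that the three forms of $L(G)$ lead to different answers, and that Corollary~\ref{cor:simple}(a) is sharp. Recall that the \emph{constructible} reals form the smallest subfield of $\R$ closed under square roots of positive elements.

\begin{corollary}\label{cor:gamma}
Let $\gamma\neq0$. Then $\Gamma_1(\gamma)\in\gls$ if and only if $\gamma\in\Z$; $\Gamma_2(\gamma)\in\gls$ if and only if $\gamma\in\Q$; and $\Gamma_3(\gamma)\in\gls$ if and only if $\gamma$ is constructible. Moreover, for all $m\geq1$ and $k\geq2$, some game in $\glo$ with $m$ vulnerable and $k$ immune players has a candidate.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:insp}, $\Gamma_m(\gamma)$ is rigid with $d=\one$ and $K=\Q$. Its group $L$ does not depend on $\gamma$. Only player~1 mixes at the candidate, so the candidate is $L$-enforceable exactly when $\gamma\in\pi_1(L)$. This settles $m=1$ and $m=2$.

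For $m=3$ we compute $\widehat\Q$. Let $f(x,y,z)$ be multi-affine with constructible coefficients. If $\deg f\leq2$, its critical points form an affine space defined over the constructible numbers, and $f$ is constant on this space. Any critical value is then constructible. If $\deg f=3$, a constructible translation brings $f$ to the form $\alpha(xyz-ax-by-cz)+\beta$. At a critical point $yz=a$, $xz=b$ and $xy=c$. So $f=\beta-2\alpha xyz$ with $(xyz)^2=abc$, and this value is constructible. Conversely, for $t>0$ the polynomial $xyz-tx-y-z$ has the critical point $(1/\sqrt t,\sqrt t,\sqrt t)$, with value $-2\sqrt t$. Hence $\widehat\Q$ is the field of constructible reals.

For the last claim, choose $\gamma$ outside the countable group $\pi_1(L)$. Add $k-2$ \emph{idle} players. Each has two actions, which pay that player $1$ and $0$ and affect nobody else. An idle player is immune and uses the first action in every NE and every candidate. So rigidity, $L$ and enforceability are unchanged. \qed
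\end{proof}

\section{Computational Aspects}

In this section payoffs are real algebraic numbers, given exactly. We first record what can be computed.

\subsection{Decidable Cases}

\begin{theorem}\label{thm:dec}
For stage games with real algebraic payoffs, membership in $\gls$ is recursively enumerable, and rigidity is decidable. Membership in $\gls$ is decidable for games that are not rigid, and for games with at most one immune player.
\end{theorem}

\begin{proof}
For fixed $T$, the existence of an SPE of $G(T)$ that is not plain is a first-order sentence over the reals with algebraic parameters. It is therefore decidable, which gives the first claim.

Quantifier elimination also determines $I$, decides whether a candidate exists, and decides (R1) and (R2). If (R1) holds, it lists $P$ and $V$, whose entries are algebraic. Then $K$ is a number field, and we decide (R3) by testing collinearity or by listing the real embeddings of $K$. The last claim follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:simple}(a). \qed
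\end{proof}

\subsection{Undecidability for Three or More Players}

Let $\theta=\sqrt[3]{2}$. An element of $\Z[\theta]$ is given by three integers. By the theorem of Davis, Putnam, Robinson and Matiyasevich~\cite{Mat}, no algorithm decides whether a polynomial with integer coefficients has an integer zero.

\begin{theorem}\label{thm:undec}
Fix $n\geq3$. From a multivariate polynomial $\Phi$ with integer coefficients one can compute
\begin{enumerate}
\item[(a)] an $n$-player game with integer payoffs that lies in $\gls$ if and only if $\Phi$ has a rational zero;
\item[(b)] an $n$-player game with payoffs in $\Z[\theta]$ that lies in $\gls$ if and only if $\Phi$ has an integer zero.
\end{enumerate}
In particular, membership in $\gls$ is undecidable for $n$-player games with payoffs in $\Z[\theta]$.
\end{theorem}

Both reductions rest on one lemma. For $y\in\Delta Y$, let $\Lambda(y)=\sum_{b\in Y}\Z y_b$ be the subgroup of $\R$ generated by the entries of $y$.

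\begin{lemma}\label{lem:gadget}
Let $Y$ be a nonempty finite set. Let $\mathcal Q$ be a finite set of polynomials of degree at most two on $\R^Y$, and $\mathcal H$ a finite set of linear forms, all with coefficients in $F\in\{\Q,\Q(\theta)\}$. One can compute a 3-player game with payoffs in $F$ that lies in $\gls$ if and only if some $y\in\Delta Y$ satisfies
\begin{equation}\label{eq:sys}
q(y)\leq0\ \text{ for all }q\in\mathcal Q,\qquad h(y)\in\Lambda(y)\ \text{ for all }h\in\mathcal H .
\end{equation}
\end{lemma}

\begin{proof}
Add the form $\sum_by_b$ to $\mathcal H$; this does not affect~\eqref{eq:sys}. We use a game with an inspector, with $m=1$ and $A_1=Y\sqcup\mathcal H$. Define $g_1$ by $g_1(b,y)=0$ for $b\in Y$ and $g_1(h,y)=h(y)$ for $h\in\mathcal H$.

Write $x$ for player~1's mixed action. A function of $(x,y)$ that is affine in each argument is the expectation of its values at pure profiles, so it can serve as a test. Take the tests
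\[
\pm(2x_b-y_b)\quad(b\in Y),\qquad \pm(2|\mathcal H|\,x_h-1)\quad(h\in\mathcal H).
\]
For each $q\in\mathcal Q$, take also the test obtained from $q$ by replacing each quadratic monomial $y_by_{b'}$ with $2x_by_{b'}$. Then $(x,y,\ok)$ is accepted exactly when $x_b=y_b/2$, $x_h=1/(2|\mathcal H|)$ and $q(y)\leq0$ for all $b,h,q$.

At an accepted profile, the support of $x$ contains all of $\mathcal H$ and at least one element of $Y$. It thus contains an action that pays $1$ and an action that pays $0$, so the profile is not an NE. By Lemma~\ref{lem:insp}, the game is rigid, its group is $\Z$, and its candidates are the accepted profiles.

As $w$ ranges over the functions $A\to\Z$, the numbers $w(a_1,y,\ok)$, $a_1\in A_1$, range independently over $\Lambda(y)$. So an accepted profile is $\Z$-enforceable exactly when the payoffs of the actions in the support of $x$ are congruent modulo $\Lambda(y)$. These payoffs are $0$ and the numbers $h(y)$. Theorem~\ref{thm:main} completes the proof. \qed
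\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
It suffices to treat $n=3$, since idle players can be added as in Corollary~\ref{cor:gamma}. Multiplying all payoffs by a positive integer preserves NEs and SPEs, so denominators can be cleared at the end.

We first turn $\Phi$ into a quadratic system. Let $\alpha,\beta$ be vectors of unknowns. In case (a), start from the polynomial equation $c^{\deg\Phi}\,\Phi((\alpha-\beta)/c)=0$ and the inequality $c\geq1$. In case (b), start from $\Phi(\alpha-\beta)=0$. Introduce unknowns for products, through equations $z=z'z''$, until all degrees are at most two. Then write each equation as two inequalities. We obtain a finite system $\mathcal S$ of inequalities $Q(z_1,\dots,z_k)\leq0$ with integer coefficients.

If $\Phi$ has a zero of the required kind, then $\mathcal S$ has a solution in nonnegative integers. Conversely, in case (a) a rational solution of $\mathcal S$ yields a rational zero of $\Phi$, and in case (b) an integer solution yields an integer zero. Let $\mathcal Q_0$ consist of the quadratic forms
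\[
4y_0^2\;Q\!\left(\frac{y_1}{2y_0},\dots,\frac{y_k}{2y_0}\right),
\]
one for each inequality $Q\leq0$ of $\mathcal S$.

For any probability vector $y$, the group $\Lambda=\Lambda(y)$ is nonzero, finitely generated and torsion-free. So it is free of some rank $\rho\geq1$, and $\Lambda/2\Lambda$ has dimension $\rho$ over $\Z/2\Z$. We use this in both cases.

\smallskip\noindent\textbf{Case (a).} Apply Lemma~\ref{lem:gadget} with
\[
Y=\{0,\dots,k\},\qquad\mathcal Q=\mathcal Q_0,\qquad\mathcal H=\{y_i/2:1\leq i\leq k\}.
\]
If $z$ is a nonnegative integer solution of $\mathcal S$, take $y$ proportional to $(1,2z_1,\dots,2z_k)$. Then $\Lambda=\Z y_0$, and~\eqref{eq:sys} holds.

Conversely, let $y$ satisfy~\eqref{eq:sys}. Then $y_1,\dots,y_k\in2\Lambda$, so the class of $y_0$ generates $\Lambda/2\Lambda$. Hence $\rho=1$ and $y_0\neq0$. The numbers $z_i=y_i/(2y_0)$ are therefore rational, and they solve $\mathcal S$.

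\smallskip\noindent\textbf{Case (b).} Apply Lemma~\ref{lem:gadget} with $Y=\{*,0,\dots,k\}$ and
\[
\mathcal Q=\mathcal Q_0\cup\{\pm(y_*-\theta y_0)\},\qquad
\mathcal H=\{y_i/2,\ \theta y_i/2:1\leq i\leq k\}.
\]
If $z$ is a nonnegative integer solution of $\mathcal S$, take $y$ proportional to $(\theta,1,2z_1,\dots,2z_k)$. Then $\Lambda=(\Z+\Z\theta)y_0$, and~\eqref{eq:sys} holds.

Conversely, let $y$ satisfy~\eqref{eq:sys}. Now $\Lambda/2\Lambda$ is generated by the classes of $y_0$ and $y_*=\theta y_0$. Hence $y_0\neq0$ and $\rho\leq2$. The elements $y_0$ and $\theta y_0$ of $\Lambda$ are linearly independent over $\Q$, so $\Lambda\subseteq(\Q+\Q\theta)y_0$. The numbers $z_i=y_i/(2y_0)$ solve $\mathcal S$, and both $z_iy_0$ and $\theta z_iy_0$ lie in $\Lambda$. Thus $z_i$ and $\theta z_i$ lie in $\Q+\Q\theta$. Since $1,\theta,\theta^2$ are linearly independent over $\Q$, each $z_i$ is rational.

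It follows that $\Lambda\subseteq(\Q+\Z\theta)y_0$. The relation $\theta z_iy_0\in\Lambda$ now gives $z_i\in\Z$, as required. \qed
\end{proof}

The horizon needed for local suboptimality is given explicit bounds in~\cite{YR} for two players. For three players no such bound exists.

\begin{corollary}\label{cor:horizon}
There is no computable function $B$ on 3-player games with payoffs in $\Z[\theta]$ such that every such game $G\in\gls$ exhibits local suboptimality in some $G(T)$ with $T\leq B(G)$.
\end{corollary}

\begin{proof}
Each fixed horizon can be checked as in Theorem~\ref{thm:dec}. Such a function would make membership in $\gls$ decidable, contrary to Theorem~\ref{thm:undec}. \qed
\end{proof}

\paragraph{Remark.}
The preprints~\cite{OAI} and~\cite[Corollary~1.2]{BB} state that no algorithm decides whether an integer polynomial has a rational zero. Given that result, Theorem~\ref{thm:undec}(a) extends both the undecidability statement and Corollary~\ref{cor:horizon} to integer payoffs.

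\section{Related Work}

The closest work is that of Yang and Rinard~\cite{YR}. They posed the problem, solved it for two players, and gave separate necessary and sufficient conditions for $n$ players. They also treat 2-player games in which one or both players are restricted to pure strategies; we do not consider those variants. From their proofs we take the passage to the last round of non-Nash play, the separate rewarding of players, and the use of an immune player's randomization together with the intermediate value theorem. Their study of best responses along a segment of mixed strategies is a 2-player precursor of Lemma~\ref{lem:neutral}.

Threats based on multiple stage-game equilibria underlie the finite-horizon folk theorem of Beno\^{\i}t and Krishna~\cite{BK}. Later results include those of Smith~\cite{Smith}, Gossner~\cite{Gossner} for unobserved mixed strategies, Demeze-Jouatsa~\cite{DJ} for pure strategies, and H\"orner and Renault~\cite{HR} for public monitoring. They concern limits of average payoffs, whereas membership in $\gls$ depends on exact total payoffs. The decomposition into a first round and continuation payoffs in Lemma~\ref{lem:M} is the standard one of Abreu, Pearce and Stacchetti~\cite{APS}. Jointly controlled lotteries are due to Aumann, Maschler and Stearns~\cite{AM}, and the $2\times2$ construction in Lemma~\ref{lem:field} is a variant of that idea.

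Encoding polynomial constraints by best-response conditions is familiar from the universality theorems for Nash equilibria of Bubelis~\cite{Bub}, Datta~\cite{Datta}, and Vigeral and Viossat~\cite{VV}. Our games with an inspector follow this approach. Such encodings produce semialgebraic sets, whose first-order theory is decidable. In our reductions the integrality constraints come from the unbounded horizon, through the group $L(G)$. Undecidability of equilibrium problems is also known in other models, such as multiplayer stochastic games of infinite duration~\cite{UW}.

\begin{thebibliography}{99}

\bibitem{APS} Abreu, D., Pearce, D., Stacchetti, E.: Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58, 1041--1063 (1990)

\bibitem{AM} Aumann, R.J., Maschler, M., with Stearns, R.E.: Repeated Games with Incomplete Information. MIT Press (1995)

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

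\bibitem{BK} Beno\^{\i}t, J.-P., Krishna, V.: Finitely repeated games. Econometrica 53, 905--922 (1985)

\bibitem{BB} Bhargava, M., Burungale, A.: A Diophantine definition of $\Z$ in $\Q$. Preprint, arXiv:2611.16130 (2026)

\bibitem{Browder} Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasiliensis Mathematicae 4, 183--191 (1960)

\bibitem{Bub} Bubelis, V.: On equilibria in finite games. International Journal of Game Theory 8, 65--79 (1979)

\bibitem{Datta} Datta, R.S.: Universality of Nash equilibria. Mathematics of Operations Research 28, 424--432 (2003)

\bibitem{DJ} Demeze-Jouatsa, G.-H.: A complete folk theorem for finitely repeated games. International Journal of Game Theory 49, 1129--1142 (2020)

\bibitem{Gossner} Gossner, O.: The folk theorem for finitely repeated games with mixed strategies. International Journal of Game Theory 24, 95--107 (1995)

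\bibitem{HR} H\"orner, J., Renault, J.: A folk theorem for finitely repeated games with public monitoring. TSE Working Paper 1473 (2023)

\bibitem{Hua} Hua, L.-K.: On the automorphisms of a sfield. Proceedings of the National Academy of Sciences 35, 386--389 (1949)

\bibitem{Mat} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)

\bibitem{Nash} Nash, J.: Non-cooperative games. Annals of Mathematics 54, 286--295 (1951)

\bibitem{OAI} OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, \texttt{github.com/openai/math} (2026)

\bibitem{Smith} Smith, L.: Necessary and sufficient conditions for the perfect finite horizon folk theorem. Econometrica 63, 425--430 (1995)

\bibitem{SS} Solan, E., Solan, O.N.: Browder's theorem through Brouwer's fixed point theorem. arXiv:2107.02428 (2021)

\bibitem{UW} Ummels, M., Wojtczak, D.: The complexity of Nash equilibria in stochastic multiplayer games. Logical Methods in Computer Science 7(3) (2011)

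\bibitem{VV} Vigeral, G., Viossat, Y.: Semi-algebraic sets and equilibria of binary games. arXiv:1601.01895 (2016)

\bibitem{YR} Yang, Y., Rinard, M.: Emergence of locally suboptimal behavior in finitely repeated games. arXiv:2303.16806 (2023)

\end{thebibliography}

\end{document}
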